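# A Necessary and Sufficient Condition for Polynomial Distribution-Dependent Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterise the hypothesis spaces that are solidly learnable from polynomially many examples with respect to a given distribution. The condition is that long random samples should not be shattered 'between' two distant hypotheses, and it can hold when uniform convergence fails. We bound the sample size above and below in terms of the associated dimension, and show that each bound is attained to within a constant factor.

## 1 Introduction

In the distribution-free model of learning, the VC dimension decides whether every hypothesis consistent with a large random sample is likely to be accurate [6]. When the distribution is fixed, spaces of infinite VC dimension can have this property too, though the samples needed may be enormous [2, 3]. Anthony and Shawe-Taylor [1] and Bertoni *et al.* [5] gave conditions under which polynomially many examples suffice. Neither condition is necessary.

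In this paper we give a condition that is both necessary and sufficient (Theorem 5.2). The same method gives two-sided bounds on the exponential rate at which the probability of failure decays (Theorem 5.3), and the optimal sample size under the hypothesis of [1] (Theorem 6.2).

## 2 The learning framework

We use the model of Valiant [11], with the terminology of [1, 2]. Let $(X,\Sigma,\mu)$ be a probability space. A *hypothesis space* $H$ is a non-empty set of measurable functions from $X$ to $\{0,1\}$, which we also regard as subsets of $X$. The distance between two hypotheses is $\rho(f,g)=\mu(f\Delta g)$.

For a target $c\in H$ and a sample $\mathbf x\in X^m$, let $H[\mathbf x,c]$ be the set of hypotheses agreeing with $c$ on all entries of $\mathbf x$. The worst-case probability of failure is
$$q_m(\epsilon)=\sup_{c\in H}\ \mu^m\{\mathbf x:\ \rho(c,h)>\epsilon\text{ for some }h\in H[\mathbf x,c]\}.$$
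This does not increase with $m$. For $\epsilon,\delta\in(0,1)$, let $m(\epsilon,\delta)$ be the least $m\ge1$ with $q_m(\epsilon)\le\delta$, or infinity if there is none.

**Definition 2.1** *The space $H$ is (solidly) $\mu$-learnable if $m(\epsilon,\delta)$ is always finite, and polynomially $\mu$-learnable if $m(\epsilon,\delta)$ is bounded by a polynomial in $1/\epsilon$ and $\ln(1/\delta)$. It is dd-learnable if it is $\mu$-learnable for every $\mu$.*

As in [1], we assume that $H$ is *universally separable*: each of its members is a pointwise limit of a sequence from a fixed countable set $H_0\subseteq H$. Such a sequence is eventually constant on any finite set, and converges in $\rho$. So $H_0$ realises every labelling of a sample that $H$ does, and in the definition of $q_m(\epsilon)$ we may require $h\in H_0$. All the events below are therefore measurable.

## 3 Known sufficient conditions

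For $\mathbf x\in X^m$, write $\mathbf x^*(h)=(h(x_1),\dots,h(x_m))$, and let $\Pi_H(\mathbf x)$ be the number of these vectors as $h$ ranges over $H$. The sample is *shattered* if $\Pi_H(\mathbf x)=2^m$, and $\mathrm{VCdim}(H)$ is the supremum of the lengths of shattered samples. If $\mathrm{VCdim}(H)\le k$, where $k\geq 1$, Sauer's lemma [9] gives
$$\Pi_H(\mathbf x)\le\sum_{i\le k}\binom mi\le\binom{m+k}{k}\le\big(e(1+m/k)\big)^k.\tag{1}$$

Ben-David *et al.* [2] showed that $H$ is dd-learnable if $X$ is a countable union of sets on each of which $H$ has finite VC dimension. In [1], $H$ is said to have *polynomial $X\sigma$-finite dimension* with respect to $\mu$ if there are measurable sets $S_1\subseteq S_2\subseteq\cdots$ with union $X$, and constants $a>0$ and $R\ge1$, such that
$$\mathrm{VCdim}(H|S_k)\le k,\qquad 1-\mu(S_k)\le Rk^{-a}\qquad(k\ge1).\tag{2}$$

**Theorem 3.1 (Anthony and Shawe-Taylor [1])** *If (2) holds, then $H$ is dd-learnable and polynomially $\mu$-learnable.*

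Their proof gives a sample size of order $\epsilon^{-1-1/a}\ln(1/\epsilon)+\epsilon^{-1}\ln(1/\delta)$.

Let $C_m(\mathbf x)$ be the size of the largest shattered subset of $\{x_1,\dots,x_m\}$.

**Theorem 3.2 (Bertoni *et al.* [5])** *If $\mathbf E(C_m/m)=O(m^{-\beta})$ for some $\beta>0$, then $H$ is polynomially $\mu$-learnable.*

This hypothesis follows from (2), which gives $\mathbf E\,C_m\le k+mRk^{-a}$ for every $k$. It is equivalent to uniform convergence of relative frequencies to probabilities at a polynomial rate [4].

Exact criteria are known for several neighbouring properties. Vapnik and Chervonenkis [12] characterised uniform convergence in terms of $\mathbf E\ln\Pi_H(\mathbf x)$. Talagrand [10] showed that it fails exactly when there is a set of positive measure from which almost every finite sample is shattered. Benedek and Itai [3] used covering numbers to decide whether *some* algorithm that knows $\mu$ can learn. Vidyasagar and Kulkarni [13] characterised a stronger form of solid learnability, in which one sample must serve all targets at once. Solid learnability lies between uniform convergence and the property studied in [3]. Example 1 will show that neither the order of growth of $\Pi_H$ nor that of the covering numbers determines it.

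## 4 Shattering between two hypotheses

The next definition resembles Talagrand's, with two differences. The set on which shattering takes place is the symmetric difference of two hypotheses, and the labels outside that set are prescribed.

**Definition 4.1** *Let $f,g\in H$. A sample $\mathbf x\in X^t$ is shattered between $f$ and $g$ if every vector $\mathbf b$ with $b_i\in\{f(x_i),g(x_i)\}$ for all $i$ equals $\mathbf x^*(h)$ for some $h\in H$. The $\mu^t$-measure of the set of such samples is denoted by $\sigma_t(f,g)$, with $\sigma_0(f,g)=1$.*

In other words, the entries lying in $f\Delta g$ must be distinct, and must be shattered by the hypotheses that agree with $f$ and $g$ on the remaining entries. The property passes to subsamples, so $\sigma_t(f,g)$ is non-increasing in $t$ and $\sigma_{s+t}(f,g)\le\sigma_s(f,g)\sigma_t(f,g)$.

We compare $\sigma_t$ with the probability that one hypothesis can imitate $f$ on one sample and $g$ on another:
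$$\psi_t(f,g)=\mu^{2t}\{(\mathbf x,\mathbf y)\in X^t\times X^t:\ H[\mathbf x,f]\cap H[\mathbf y,g]\ne\emptyset\}.$$
The proof of the comparison adapts a replacement argument used by McDiarmid [8] for random graphs.

**Lemma 4.2** *If $Z$ is binomial with parameters $t$ and $1/2$, then*
$$\sigma_{2t}(f,g)\le\psi_t(f,g)\le\mathbf E\,\sigma_Z(f,g).$$

**Proof:** For the first inequality, label half of the sample by $f$ and half by $g$.

For the second, let $x_i,y_i,z_i$ have distribution $\mu$ and let $e_i$ be fair bits, for $1\le i\le t$, all independent. For $0\le j\le t$, let $E_j$ be the event that, for every choice of labels $b_i\in\{f(z_i),g(z_i)\}$, some $h\in H$ satisfies
$$h(z_i)=b_i\quad(i\le j,\ e_i=1),\qquad h(x_i)=f(x_i),\quad h(y_i)=g(y_i)\quad(i>j).$$
Then $\Pr(E_0)=\psi_t(f,g)$ and $\Pr(E_t)=\mathbf E\,\sigma_Z(f,g)$. It suffices to prove that $\Pr(E_{j-1})\le\Pr(E_j)$.

Condition on all the variables whose index is not $j$. The requirements at these indices are the same in both events. They form a finite list of labelled samples, one for each choice of the labels $b_i$ with $i<j$ and $e_i=1$. If some member of the list is not realised by $H$, both events fail.

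Otherwise, let $U$ be the set of $x\in X$ such that every member of the list is still realised after $(x,f(x))$ is appended. Define $V$ in the same way using $g$. The event $E_{j-1}$ requires $x_j\in U$ and $y_j\in V$, so its conditional probability is at most $\mu(U)\mu(V)$. The event $E_j$ holds if $e_j=0$ or $z_j\in U\cap V$, so its conditional probability is
$$\frac{1+\mu(U\cap V)}2\ge\frac{\mu(U)+\mu(V)}2\ge\mu(U)\mu(V).\qquad\square$$

We now bound the probability of failure in terms of $\psi_t$. As in [12], we introduce a second sample. Here it may be much shorter than the training sample, and only its labellings are counted. The space $H$ is free to shatter a large part of the training sample.

**Theorem 4.3** *Let $c\in H$, let $F\subseteq H$ be countable, and let $r,t$ be positive integers. Suppose that $\psi_t(c,g)\le p$ for all $g\in F$. Then*
$$\mu^{rt}\{\mathbf x:\ F\cap H[\mathbf x,c]\ne\emptyset\}\le e^Lp^r,$$
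*where $L$ may be taken to be either of the following:*

*(a) $\mathbf E\ln\Pi_H(\mathbf y)$, where $\mathbf y$ has distribution $\mu^t$;*

*(b) $tu\ln(e/u)$, where $0<u\le1$ and $\rho(c,g)\le u$ for all $g\in F$.*

**Proof:** We first choose weights $w(\mathbf y,\mathbf b)\ge0$, for $\mathbf y\in X^t$ and $\mathbf b\in\{0,1\}^t$, such that
$$\sum_{\mathbf b}w(\mathbf y,\mathbf b)=1,\qquad \mathbf E_{\mathbf y}\ln w(\mathbf y,\mathbf y^*(g))\ge-L\quad(g\in F).$$
For (a), give weight $1/\Pi_H(\mathbf y)$ to each labelling realised by $H$. For (b), give weight $u^k/(1+u)^t$ to a labelling that differs from $\mathbf y^*(c)$ in $k$ places. In this case the expectation is
$$-t\rho(c,g)\ln(1/u)-t\ln(1+u)\ge-tu\ln(e/u).$$

Next, let
$$A(\mathbf y,\mathbf b)=\{\mathbf z\in X^t:\ \mathbf y^*(h)=\mathbf b\text{ for some }h\in H[\mathbf z,c]\},$$
and let $Q(\mathbf y,\mathbf b)$ be the $\mu^t$-measure of this set. For $g\in F$, Fubini's theorem gives
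$$\mathbf E_{\mathbf y}\,Q(\mathbf y,\mathbf y^*(g))=\psi_t(c,g)\le p.$$

Fix $\tau>0$. Split $\mathbf x\in X^{rt}$ into blocks $\mathbf x^1,\dots,\mathbf x^r$ of length $t$, and put
$$W(\mathbf x)=\mathbf E_{\mathbf y}\sum_{\mathbf b}w(\mathbf y,\mathbf b)\prod_{i=1}^r\frac{\mathbf 1[\mathbf x^i\in A(\mathbf y,\mathbf b)]}{Q(\mathbf y,\mathbf b)+\tau}.$$
For fixed $\mathbf y$ and $\mathbf b$, the $r$ factors are independent and each has mean at most 1. Hence $\mathbf E\,W\le1$.

Suppose that $g\in F\cap H[\mathbf x,c]$. Then $\mathbf x^i\in A(\mathbf y,\mathbf y^*(g))$ for every $i$ and every $\mathbf y$, as we see by taking $h=g$. Keeping only the term $\mathbf b=\mathbf y^*(g)$ and applying Jensen's inequality twice, we obtain
$$W(\mathbf x)\ge\exp\Big(\mathbf E_{\mathbf y}\ln w(\mathbf y,\mathbf y^*(g))-r\,\mathbf E_{\mathbf y}\ln\big(Q(\mathbf y,\mathbf y^*(g))+\tau\big)\Big)\ge e^{-L}(p+\tau)^{-r}.$$
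By Markov's inequality, the set of such $\mathbf x$ has measure at most $e^L(p+\tau)^r$. Now let $\tau$ tend to 0. $\square$

In the other direction, suppose that $\rho(f,g)>2\epsilon$. Any member of $H[\mathbf x,f]\cap H[\mathbf y,g]$ is at distance more than $\epsilon$ from $f$ or from $g$, so one of the two samples fails for its target. Thus
$$\sigma_{2m}(f,g)\le\psi_m(f,g)\le2q_m(\epsilon).\tag{3}$$

## 5 Polynomial learnability

A sample of length $t$ has, on average, $t\rho(f,g)$ entries in $f\Delta g$. We take this as the measure of how much is shattered.

**Definition 5.1** *The pair dimension of $H$ with respect to $\mu$ at scale $\epsilon$ is*
$$d(\epsilon)=\sup\Big(\{1\}\cup\{t\rho(f,g):\ f,g\in H,\ \rho(f,g)>\epsilon,\ \sigma_t(f,g)\ge1/2\}\Big).$$

The following is our main result.

**Theorem 5.2** *The space $H$ is polynomially $\mu$-learnable if and only if $d(\epsilon)$ is bounded by a polynomial in $1/\epsilon$. It is $\mu$-learnable if and only if $d(\epsilon)$ is finite for all $\epsilon>0$. More precisely, for $0<\epsilon<1$ and $0<\delta\le1/5$,*
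$$\frac{d(2\epsilon)}2\ \le\ m(\epsilon,\delta)\ \le\ \frac{16\,d(\epsilon)}{\epsilon}\left(10\,d(\epsilon)\ln\frac e\epsilon+\ln\frac1\delta\right).$$

**Proof:** Both equivalences follow from the inequalities.

For the lower bound, suppose that $q_m(\epsilon)\le1/5$. By (3), $\sigma_t(f,g)\le2/5$ whenever $\rho(f,g)>2\epsilon$ and $t\ge2m$. Hence $d(2\epsilon)\le2m$.

For the upper bound, we may assume that $d=d(\epsilon)$ is finite. Put
$$r=\lceil32d\ln(e/\epsilon)+4\ln(4/\delta)\rceil,\qquad m=\lceil4dr/\epsilon\rceil,$$
and fix a target $c$. For each $j\ge0$ such that $\eta_j=2^j\epsilon$ is less than 1, let
$$F_j=\{g\in H_0:\ \eta_j<\rho(c,g)\le2\eta_j\},\qquad s_j=\lceil d/\eta_j\rceil,\qquad t_j=2s_j.$$
Since $d\ge1$, we have $t_j\le4d/\eta_j$. In particular, $m\ge2^jrt_j$.

If $g\in F_j$ then $\rho(c,g)>\epsilon$ and $s_j\rho(c,g)>d$, so $\sigma_{s_j}(c,g)<1/2$. A binomial variable with parameters $2s_j$ and $1/2$ is at least $s_j$ with probability at least $1/2$. Lemma 4.2 therefore gives $\psi_{t_j}(c,g)\le3/4$.

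Apply Theorem 4.3(b) to $F_j$, using the first $2^jr$ blocks of length $t_j$ and taking $u=\min(2\eta_j,1)$. As $\epsilon\le u\le2\eta_j$, we have $L\le8d\ln(e/\epsilon)$. The sets $F_j$ contain all members of $H_0$ at distance more than $\epsilon$ from $c$, so the probability of failure is at most
$$\Big(\frac e\epsilon\Big)^{8d}\sum_{j\ge0}\Big(\frac34\Big)^{2^jr}\le4\Big(\frac e\epsilon\Big)^{8d}\Big(\frac34\Big)^r\le4\Big(\frac e\epsilon\Big)^{8d}e^{-r/4}\le\delta.$$
Finally, $d\ln(e/\epsilon)\ge1$, and so
$$m\le\frac{4d}\epsilon(r+1)\le\frac{4d}\epsilon\left(40d\ln\frac e\epsilon+4\ln\frac1\delta\right).\qquad\square$$

It follows that $H$ is dd-learnable exactly when its pair dimension is finite at every scale for every distribution. Moreover, since the constants are absolute, a single polynomial sample size serves a whole family of distributions exactly when a single polynomial bounds their pair dimensions.

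A quadratic bound for consistent learners, also based on counting the labellings of a short sample, has been obtained by Dughmi and Pour [7]. Their comparison is with error rates that can be certified from unlabelled data. Their proof passes through a small cover of $H$ on a random sample, which need not exist here.

We show in the next section that the square in Theorem 5.2 cannot be removed. No square is lost, however, in the rate at which $q_m(\epsilon)$ tends to zero. Let $\sigma_t(\epsilon)$ be the supremum of $\sigma_t(f,g)$ over pairs with $\rho(f,g)>\epsilon$, or 0 if there are none. Both $\sigma_t(\epsilon)$ and $q_m(\epsilon)$ are submultiplicative in the sample length, so the limits
$$\kappa(\epsilon)=\lim_{t\to\infty}\frac{-\ln\sigma_t(\epsilon)}t,\qquad\gamma(\epsilon)=\lim_{m\to\infty}\frac{-\ln q_m(\epsilon)}m$$
exist in $[0,\infty]$.

**Theorem 5.3** *For every $H$, $\mu$ and $\epsilon$,*
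$$\tfrac14\min(\kappa(\epsilon),1)\le\gamma(\epsilon)\le2\kappa(2\epsilon).$$

**Proof:** The second inequality follows from (3). For the first, let $0<\lambda<\min(\kappa(\epsilon),1)$. There is $B\geq1$ such that $\sigma_t(\epsilon)\le Be^{-\lambda t}$ for all $t\ge0$. By Lemma 4.2, every pair with $\rho(f,g)>\epsilon$ satisfies
$$\psi_t(f,g)\le B\Big(\frac{1+e^{-\lambda}}2\Big)^t\le Be^{-\lambda t/4}.$$
Theorem 4.3(b), with $u=1$, gives $q_{rt}(\epsilon)\le e^t(Be^{-\lambda t/4})^r$. Letting $r\to\infty$ yields $\gamma(\epsilon)\ge\lambda/4-(\ln B)/t$. Now let $t\to\infty$, and let $\lambda$ increase to $\min(\kappa(\epsilon),1)$. $\square$

To estimate the pair dimension we shall use a simple tail bound. If $Z$ is binomial with parameters $t$ and $\theta$, then Markov's inequality for $2^{-Z}$ gives
$$\Pr(Z\le k)\le2^k(1-\theta/2)^t\le2^ke^{-\theta t/2}.\tag{4}$$

We now give spaces that are covered by Theorem 5.2 but by neither theorem of Section 3.

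**Example 1:** Let $\nu$ be a probability measure on a Borel set $Y\subseteq[0,1]$, and let $X=Y\cup\{2,3,\dots\}$. Let $\mu$ equal $\nu/2$ on $Y$ and give mass $\alpha_n=1/(2n(n-1))$ to the integer $n\ge2$. Let $H_n$ consist of the sets $\{n\}\cup E$, where $\mu(E)\le\alpha_n$ and $E$ is the intersection of $Y$ with a union of at most $n$ closed intervals with rational endpoints. Single points count as intervals. Then $\mathrm{VCdim}(H_n)\le2n$. Let $H$ be the countable space $\bigcup_nH_n$.

Take $f\in H_n$ and $g\in H_{n'}$ with $n\le n'$ and $\rho(f,g)>\epsilon$. Since $\rho(f,g)\le4\alpha_n\le4/n^2$, we have $n<2/\sqrt\epsilon$. Suppose that $t\rho(f,g)\ge16n$, so that $t\alpha_n\ge8$, and consider a sample shattered between $f$ and $g$.

If $n<n'$, the point $n$ lies in $f\Delta g$ and can occur at most once. By (4), $\sigma_t(f,g)\le2e^{-4}$. If $n=n'$, then either the sample omits $n$, or all the required labellings come from $H_n$. In the second case at most $2n$ entries lie in $f\Delta g$. Hence $\sigma_t(f,g)\le e^{-8}+2^{2n}e^{-8n}$. Both bounds are below $1/2$, so
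$$d(\epsilon)\le32/\sqrt\epsilon,$$
and $H$ is polynomially $\mu$-learnable for every choice of $\nu$.

First take $\nu$ to be Lebesgue measure on $Y=[0,1]$. For $m\ge2$, the entries of a sample of length $m$ that lie in $Y$ are almost surely shattered by $H_m$. So $\mathbf E(C_m/m)\ge1/2$, and relative frequencies do not converge uniformly at any rate.

Now adjoin the single hypothesis $Y$ to this space. For $n\ge\max(t,2)$, almost every sample of length $t$ that omits $n$ is shattered between $\{n\}$ and $Y$. Letting $n\to\infty$ for each $t$ shows that $d(1/2)=\infty$, so the enlarged space is not even $\mu$-learnable. Yet $\Pi_H(\mathbf x)$ and all the covering numbers have increased by at most one.

Second, take $Y=\{1/k:k\ge1\}$ with the masses used in the last example of [1]:
$$\nu(\{1/k\})=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)}.$$
These decrease with $k$, so $\nu(\{1/k\})\le1/k$. Let $m\ge2$ and $T=\{1/k:k\ge m^3\}$. Each point of $T$ has $\mu$-measure at most $1/(2m^3)$. Any set of at most $m$ such points therefore has measure at most $\alpha_m$ and is shattered by $H_m$. A given entry of the sample lies in $T$ and is not repeated with probability at least $\mu(T)/2$, so
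$$\mathbf E(C_m/m)\ge\frac1{4\log_2(m^3+1)}.$$
Here $X$ is countable, so $H$ is dd-learnable [2]. Both conclusions of Theorem 3.1 thus hold, while the hypotheses of Theorems 3.1 and 3.2 fail.

## 6 Optimal sample sizes

We first explain how Theorem 3.1 is contained in the results above.

**Proposition 6.1** *If $\mathrm{VCdim}(H|S)\le k$ and $\mu(S\cap(f\Delta g))\ge\theta$, then*
$$\sigma_t(f,g)\le2^ke^{-\theta t/2},\qquad\psi_t(f,g)\le2^ke^{-\theta t/4}.$$

**Proof:** A sample shattered between $f$ and $g$ has at most $k$ entries in $S\cap(f\Delta g)$. By (4), $\sigma_t(f,g)\le2^k(1-\theta/2)^t$. Lemma 4.2 then gives $\psi_t(f,g)\le2^k(1-\theta/4)^t$. $\square$

If $\mu(S)\ge1-\epsilon/2$ and $\rho(f,g)>\epsilon$, we may take $\theta=\rho(f,g)/2$, and we find that $d(\epsilon)\le3(k+1)$. Applied to the sets $S_k$, this gives both conclusions of Theorem 3.1. The proposition asks for much less than (2), however. The set $S$ may depend on the pair and may have small measure, provided that $k$ and $1/\theta$ are polynomial in $1/\epsilon$.

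Using Theorem 4.3 directly, we can also remove the factor $\ln(1/\epsilon)$ from the sample size in [1].

**Theorem 6.2** *If (2) holds, there is a constant $C$, depending only on $a$ and $R$, such that*
$$m(\epsilon,\delta)\le C\left(\epsilon^{-1-1/a}+\frac1\epsilon\ln\frac1\delta\right).$$
*For each $a>0$ there is a space satisfying (2) for which a sample of this order is necessary, for all small $\epsilon$ and all $\delta\le1/5$.*

**Proof:** Let $\mathbf y$ have distribution $\mu^m$, and let $J\ge0$ be the least integer with $2^{J(1+a)}\ge m$. Put $T_0=S_1$ and $T_j=S_{2^j}\setminus S_{2^{j-1}}$ for $j\ge1$. Then $\mu(T_j)\le2^aR\,2^{-ja}$ and $\mathrm{VCdim}(H|T_j)\le2^j$. Let $N_j$ be the number of entries of $\mathbf y$ in $T_j$, and $N$ the number outside $S_{2^J}$. By (1),
$$\ln\Pi_H(\mathbf y)\le N+\sum_{j=0}^J2^j\ln\big(e(1+N_j/2^j)\big).$$
We have $\mathbf E\,N\le R\,2^J$ and $\mathbf E\,N_j/2^j\le2^aR\,2^{(J-j)(1+a)}$. Writing $i=J-j$ and using the concavity of the logarithm,
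$$\mathbf E\ln\Pi_H(\mathbf y)\le2^J\Big(R+\sum_{i\ge0}2^{-i}\ln\big(e(1+2^aR\,2^{i(1+a)})\big)\Big)\le C_1m^{1/(1+a)},$$
where $C_1$ depends only on $a$ and $R$.

Let $k=\lceil(2R/\epsilon)^{1/a}\rceil$. Proposition 6.1 applies, with $S=S_k$ and $\theta=\epsilon/2$, to every pair at distance more than $\epsilon$. Theorem 4.3(a), with $r=1$ and $t=m$, now gives
$$q_m(\epsilon)\le\exp\big(C_1m^{1/(1+a)}+k-\epsilon m/8\big).$$
This is at most $\delta$ once $m$ is at least each of $(24C_1/\epsilon)^{1+1/a}$, $24k/\epsilon$ and $(24/\epsilon)\ln(1/\delta)$.

For the lower bound, let $H$ consist of the finite sets of positive integers, and let
$$\mu(\{k\})=k^{-a}-(k+1)^{-a}\le ak^{-1-a}.$$
Then (2) holds with $S_k=\{1,\dots,k\}$. Take the empty target, and put $K=\lfloor(4\epsilon)^{-1/a}\rfloor$ and $T=\{K,K+1,\dots\}$, so that $\mu(T)\ge4\epsilon$.

If $m\le K^{1+a}/(4a)$, each point of $T$ appears in the sample with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the unseen part of $T$ has measure at least $2\epsilon$. It then contains a consistent hypothesis of measure more than $\epsilon$. Hence $m(\epsilon,\delta)>K^{1+a}/(4a)$.

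Also, for small $\epsilon$ every point of $T$ has mass at most $\epsilon$, so some hypothesis has measure in $(\epsilon,2\epsilon]$. Thus $q_m(\epsilon)\ge(1-2\epsilon)^m$, which gives the second term. $\square$

It remains to show that each bound of Theorem 5.2 is attained. Fix an integer $l\ge1$, and let $\epsilon\le1/32$ and $\delta\le1/5$. The next two examples both have $d(\epsilon)\le16l$, and at least one of them needs a sample of order
$$\frac l\epsilon\left(l\ln\frac1\epsilon+\ln\frac1\delta\right).$$
So the upper bound is optimal in the dimension, the accuracy and the confidence simultaneously.

**Example 2:** Let $k=l^2$, let $\mu$ be uniform on $N=\lceil k/\epsilon\rceil-1$ points, and let $H$ consist of the sets with at most $k$ elements. Suppose that $t\rho(f,g)\ge16l$. By (4), the probability that at most $4l$ entries lie in $f\Delta g$ is at most $2^{4l}e^{-8l}$. Given that more than $4l$ do, the probability that they are distinct is at most
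$$\exp\big(-(4l)^2/(2|f\Delta g|)\big)\le e^{-4},$$
because $|f\Delta g|\le2l^2$. Hence $\sigma_t(f,g)<1/2$, and $d(\epsilon)\le16l$.

Take the empty target. Since $k/N>\epsilon$, a sample fails if it omits at least $k$ points. The number omitted has mean $M\ge Ne^{-2m/N}$. Its variance is at most $M$, since omissions of different points are negatively correlated. If $m\le(N/2)\ln(N/(8k))$ then $M\ge8k$, and Chebyshev's inequality shows that the sample fails with probability at least $1-4/M\ge1/2$. As $N\ge k/(2\epsilon)$,
$$m(\epsilon,\delta)\ge\frac{l^2}{4\epsilon}\ln\frac1{16\epsilon}.$$

**Example 3:** Let $X=B\cup\{u,v\}$, where $|B|=4N$ and $N$ is large. Spread mass $2\epsilon$ uniformly over $B$, give $u$ mass $\epsilon/l$, and put the rest on $v$. Let $H$ consist of the sets $E$ and $\{u\}\cup(B\setminus E)$, where $E\subseteq B$ and $|E|\le N$.

Two hypotheses of the same kind are at distance at most $\epsilon$. Two of different kinds disagree at $u$ and are at distance at most $3\epsilon$. A sample shattered between them contains $u$ at most once, so (4) gives $\sigma_t\le2e^{-\epsilon t/(2l)}<1/2$ for $t\ge3l/\epsilon$. Hence $d(\epsilon)\le9l$.

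With the empty target, any sample of length $m\le N$ that omits $u$ is consistent with a hypothesis of the second kind, whose measure exceeds $\epsilon$. So $q_m(\epsilon)\ge(1-\epsilon/l)^m\ge e^{-2\epsilon m/l}$ for $m\le N$. If $N$ is large enough, then
$$m(\epsilon,\delta)\ge\frac l{2\epsilon}\ln\frac1\delta.$$

**Example 4:** For the lower bound of Theorem 5.2, let $H$ be the space of linear functions modulo 2 on $\{0,1\}^k$, with the uniform distribution. Distinct hypotheses are at distance $1/2$, so $q_m(\epsilon)\le2^{k-m}$ and $m(\epsilon,1/5)\le k+3$. On the other hand, $k-1$ random vectors are linearly independent, and hence shattered, with probability at least $1/2$. For $\epsilon<1/4$ we therefore have $d(2\epsilon)\ge(k-1)/2$, and $m(\epsilon,1/5)$ is within a constant factor of $d(2\epsilon)$.
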